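\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf Does a Classification Procedure Need a Validation Set? Goodness-of-Fit Assessment at the Full Sample Size and at Every Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box classification procedure is usually tested by training it on one part of the data and validating it on the rest. The fit that is tested is then not the fit that is used. We show that the full-sample fit of an arbitrary procedure can be assessed at its own convergence rate, for every rate down to $n^{-1/2}$. We assume only that the class probabilities are bounded away from zero and one, and that the covariates are fixed or have a known law. No stability, convexity, pilot estimator or knowledge of the rate is needed. Our method, refilled validation, replaces some observations by draws from the procedure's own fit and records an upper quantile of the validation loss over refits. In a fixed design it gives a $C_p$-type criterion for every procedure, including overfitted ones. It tests the hypotheses of Zhang, Ding and Yang with no polynomial gap between the null and the alternative. Among $M$ arbitrary procedures trained on the same $n$ observations, it selects one with squared error $O(r^2+\log M/n)$ whenever some candidate has error $r$ outside an event of probability polynomially small in $M$. In a random design with a given rate, the leading constant can be brought down to one. Counterexamples show that the bound on the class probabilities and the polynomial loss in confidence are both necessary.
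\end{abstract}

\noindent{\it Keywords:} goodness-of-fit test, classification procedure, overfitting, estimator selection

\section{Introduction}

The classifier that is put to use is normally trained on all available data. The classifier that is tested normally is not. This paper studies the following question. \textit{Can we tell whether an arbitrary classification procedure, trained on the whole sample, is close to the data-generating process, with no further labels?}

The question comes from \citet{ZDY}. They define goodness-of-fit (GOF) for a general procedure by whether its fit on $n$ observations converges at a rate $r_n$. Their test, the BAGofT, trains on a subsample and validates on the remainder. It leaves three difficulties. First, the splitting ratio has to be matched to an unknown rate. Second, size and power are obtained together only for alternatives with error at least $r_n^{a}$, where $a<1/5$. Third, an overfitted procedure can have clean training residuals, and the authors leave its identification open. Later tests for black boxes include those of \citet{JM} and \citet{CL}, which evaluate a fixed classifier on holdout data, and that of \citet{LYX}.

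If a procedure is known to work equally well on half of the data, splitting costs only a constant. For a black box this is an extra assumption. It fails near a recovery threshold, and it has no meaning for a procedure that accepts only a complete array of responses, such as an image or a network.

Methods that avoid splitting have two kinds of limitation. Some need structure. The $C_p$ criterion \citep{Mallows} concerns linear fits, and guarantees for Stein's risk estimate need Gaussian noise and control of derivatives \citep{Stein,BZ}. The bounds of \citet{Baraud} for estimator selection involve the complexity of models that approximate the estimators. Wild refitting \citep{Wainwright,HS} is analyzed for empirical risk minimizers. Other methods change the target. They assess the procedure at a higher noise level \citep{Nemirovski,OLT,LDWR} or under a fitted model \citep{Efron}, where a black box may behave quite differently. There are also impossibility results for arbitrary algorithms under unrestricted or noiseless distributions \citep{LB,GNSW}.

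Fast rates are the hard case, for the following informal reason. One can free some labels for validation by replacing them with coin flips. But the procedure may notice more than about $\sqrt n$ such replacements, and $\sqrt n$ validation labels resolve errors only down to $n^{-1/4}$. To go further, the replacements must come from an accurate fit, and the only one at hand may be the fit under examination. That fit has seen the validation labels and can pass them on through the replacements.

We propose \textit{refilled validation} to break this circle. Filling in held-out responses is an old device \citep[see, e.g.,][]{LLZ}. The new step is to refill many times and keep an extreme upper quantile of the validation loss. At the right validation size, a nonnegligible fraction of the refills look like draws from the true law. The quantile finds them, so a bad procedure cannot hide. For an accurate procedure the refills agree so overwhelmingly that the quantile costs almost nothing. The main consequences are as follows.
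\begin{enumerate}
\item In a fixed design there is a criterion that, up to a term common to all procedures, is at least a fifth of the realized squared error. It is also at most $O(r^2+1/n)$ for a procedure of accuracy $r$ (Theorem~\ref{t2}).
\item The hypotheses of \citet{ZDY} can be tested at the full sample size with an arbitrarily slowly growing gap. One can also select among $M$ arbitrary full-sample fits with remainder $\log M/n$ (Theorem~\ref{t3}).
\item In a random design, two full-sample fits can be compared to within $o_p(r_n)$ whenever $nr_n^2\to\infty$ and one of them has error at most $r_n$ with probability tending to one (Theorem~\ref{t4}).
\end{enumerate}
We know of no earlier guarantee of order $r^2+1/n$ that covers arbitrary procedures at the full sample size.

Section~\ref{s2} formulates the problem. Section~\ref{s3} introduces the method and states its properties. Section~\ref{s4} describes its limits, and Section~\ref{s5} concludes. All proofs are in the appendix.

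\section{Problem Formulation}\label{s2}

\subsection{Setup}

The data $D$ consist of independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\sim\mu_i$, $Y_i\in\{0,1\}$ and $P(Y_i=1\mid X_i)=\pi(X_i)$. The function $\pi$ may change with $n$. We use the norm
\[
\|f\|^2=\frac1n\sum_{i=1}^n\int f^2\,d\mu_i
\]
and its inner product.

\begin{condition}[Noisy labels]\label{c1}
For a known $c\in(0,1/2)$, we have $c\le\pi\le1-c$.
\end{condition}

\begin{condition}[Available covariate laws]\label{c2}
The laws $\mu_i$ can be sampled from and integrated against.
\end{condition}

Both conditions are assumed throughout. Condition~\ref{c1} is Condition~2 of \citet{ZDY}, with the constant taken as known. Condition~\ref{c2} covers two cases. In the \textit{fixed design}, each $\mu_i$ is a point mass and the condition is automatic. Conditioning on the covariates always leads to this case. In the \textit{random design}, all $\mu_i$ equal one law, for which we have unlimited unlabeled data. Then $\|f-\pi\|^2$ is the excess Brier risk of $f$ on new observations.

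\subsection{Assessing general classification procedures}

A procedure $A$ is any measurable map from ordered samples of size $n$ to functions with values in $[0,1]$. We call it only on samples of exactly this size. Write $\hat\pi=A(D)$ and $\ell=\|\hat\pi-\pi\|^2$.

\begin{definition}[Accuracy]
A procedure has accuracy $(r,\epsilon)$ if $P(\|\hat\pi-\pi\|>r)\le\epsilon$.
\end{definition}

This is a statement about the true $\pi$ and the actual $n$ only. Randomized procedures are handled by fixing the seed. By Markov's inequality, accuracy $(r,\epsilon^2)$ implies accuracy $(r,\epsilon)$ for all but a fraction $\epsilon$ of the seeds.

We consider the hypotheses
\[
H_0:\ \|\hat\pi-\pi\|=O_p(r_n),\qquad H_1:\ \|\hat\pi-\pi\|/r_n\to_p\infty .
\]
\citet{ZDY} state the null in the supremum norm and the alternative on a set of covariates with probability bounded below. In the random design, their hypotheses imply the corresponding ones above.

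\section{Refilled Validation}\label{s3}

\subsection{The statistic}

Fix $\delta\in(0,1/2]$ and put
\[
\theta=\frac1{100},\quad \Lambda=\frac1{c(1-c)},\quad \kappa=\frac{32}{\theta^2}\log\frac{24}{\delta},\quad \Gamma=e^{2\Lambda\kappa},\quad \tau=\frac1{16\Gamma}.
\]
The validation fraction $q_j=2^{-j}$ is used to examine squared errors of size $t_j=\kappa/(nq_j)$. Let $J$ be the least $j\ge0$ with $t_j\ge2$, and let $B=\lceil3\tau^{-1}\log\{4(J+1)/\delta\}\rceil$. Draw independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$ and set $S_j=\{i:\xi_i\le q_j\}$. For each $j=0,\dots,J$, proceed as follows.

\textbf{(1)} For each $i\in S_j$, replace $(X_i,Y_i)$ by $(X_i^*,Y_i^*)$. Here $X_i^*\sim\mu_i$, and $Y_i^*$ is Bernoulli with mean $\hat\pi(X_i^*)$ clipped to $[c,1-c]$.

\textbf{(2)} Apply $A$ to this refilled sample to obtain $\hat\pi^*$, and compute
\begin{equation}\label{V}
V=\frac1{nq_j}\sum_{i\in S_j}\{Y_i-\hat\pi^*(X_i)\}^2+\|\hat\pi^*-\hat\pi\|^2 .
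\end{equation}

\textbf{(3)} Repeat (1) and (2) independently $B$ times with the same $S_j$. Let $U_j$ be the $\lceil2\tau B\rceil$th largest value of $V$.

For fixed $\delta$ and $c$ this takes $O(\log n\log\log n)$ refits, and the number is polynomial in $1/\delta$. At $j=0$ the refill is the parametric bootstrap that the BAGofT uses in practice. Larger values of $j$ regenerate only as much of the sample as a less accurate fit can safely imitate.

\subsection{Theory for a single procedure}

Let $N_j=(nq_j)^{-1}\sum_{i\in S_j}\{Y_i-\pi(X_i)\}^2$ be the validation loss of the true $\pi$. It is unknown, but it is the same for all procedures.

\begin{theorem}[Bounds for refilled validation]\label{t1}
There is a constant $C_1\ge1000$, depending only on $c$, such that the following hold for all $n$, $\delta$, $\pi$ and $A$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
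U_j\ge N_j+\ell/3-\theta t_j\quad\text{for every }j\text{ with }t_j\ge\ell .
\]
\item[(b)] If $A$ has accuracy $(r,\delta^{C_1})$, then with probability at least $1-\delta$ we have $\ell\le r^2$ and
\[
U_j\le N_j+\theta t_j\quad\text{for every }j\text{ with }t_j\ge C_1r^2 .
\]
\end{enumerate}
\end{theorem}

Part (a) assumes nothing about $A$. The procedure may interpolate, be discontinuous, or try to recognize simulated data. Neither part pays for the number of scales, which is why a null hypothesis stated with $O_p$ will suffice. In what follows,
\[
\rho^2=\rho(r)^2=\max(C_1r^2,t_0)=O\{r^2+n^{-1}\log(1/\delta)\}.
\]

In the fixed design the scales can be merged into one number. Define
\[
\tilde U_j=U_j+\frac1n\sum_{i=1}^n\{Y_i-\hat\pi(X_i)\}^2-\frac1{nq_j}\sum_{i\in S_j}\{Y_i-\hat\pi(X_i)\}^2,
\]
\[
\Crit=\min\Big\{2,\ \min_{0\le k\le J}\ \max_{k\le j\le J}\big(\tilde U_j-3\theta t_j+6\theta t_k\big)\Big\}.
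\]

\begin{theorem}[A $C_p$-type criterion for every procedure]\label{t2}
In the fixed design, every procedure satisfies
\[
P(\Crit\ge N_0+\ell/5)\ge1-2\delta .
\]
If the procedure has accuracy $(r,\delta^{C_1})$, then also
\[
P(\Crit\le N_0+\rho^2)\ge1-2\delta .
\]
\end{theorem}

The criterion does not use $r$. A procedure whose error comes from fitting the noise is charged for that error, even if its training loss is zero. This answers the overfitting question of \citet{ZDY} up to constants.

To obtain a GOF test, it remains to estimate $N_0$. Using the covariates alone, divide the sample into $K_n$ groups with sizes $n_g\ge2$. For $y\in\mathbb R^n$ with group means $\bar y_g$, let
\[
F(y)=\frac1n\sum_{g}\frac{n_g}{n_g-1}\sum_{i\in g}(y_i-\bar y_g)^2,\qquad w=\frac{\sqrt{K_n}}{n\delta}.
\]
We identify $\pi$ with its vector of values at the design points.

\begin{corollary}[Testing without a competing procedure]\label{k1}
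In the fixed design, reject when $\Crit-F(Y)>\rho(r)^2+w$. If $A$ has accuracy $(r,\delta^{C_1})$, the rejection probability is at most $3\delta$. For every $A$, the probability that the test accepts while $\ell>5\rho(r)^2+10\{F(\pi)+w\}$ is at most $3\delta$.
\end{corollary}

For example, let $X_i=i/n$ and let $\pi$ be H\"older of order $s\in(1/4,1]$. Take $K_n\asymp n^{2/(4s+1)}$ consecutive groups of nearly equal size. Then $F(\pi)=O(K_n^{-2s})$, so the test detects errors of order $r+n^{-2s/(4s+1)}$. The second term is the classical minimax rate for testing one function specified in advance \citep{IS}. It is smaller than the minimax error of estimating $\pi$. Smoothness is used only for power.

\subsection{Theory for competing procedures}

We return to general $\mu_i$. Let $A_1,\dots,A_M$ be procedures with full-sample fits $\hat\pi_m$. Compute their statistics $U_j^{(m)}$ with the same sets $S_j$. Put $\Delta_{mk}=\|\hat\pi_m-\hat\pi_k\|$, and let $j(m,k)$ be the least $j$ with $t_j\ge2\Delta_{mk}^2$. Following the way \citet{Birge} builds estimators from tests, define
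\[
T_m=\max\big\{\Delta_{mk}:\ U^{(k)}_{j(m,k)}\le U^{(m)}_{j(m,k)}\big\}.
\]
This is the distance from $\hat\pi_m$ to the farthest competitor that does at least as well. The observed distance determines the validation size, so no splitting ratio has to be chosen.

\begin{theorem}[Comparing arbitrary full-sample fits]\label{t3}
Suppose that some $A_{m^*}$ has accuracy $(r,\delta^{C_1})$. Then, with probability at least $1-M\delta$,
\[
T_{m^*}\le\rho\qquad\text{and}\qquad \|\hat\pi_m-\pi\|\le r+\max(\rho,T_m)\ \text{ for all }m .
\]
\end{theorem}

In the next two corollaries, fix $\alpha\in(0,1/2]$ and take $\delta=\alpha/M$.

\begin{corollary}[Size and power with no polynomial gap]\label{k2}
Let $M$ be fixed, $r_n\ge n^{-1/2}$, and $\omega_n\to\infty$ arbitrarily slowly. Let $A_1$ be the procedure to assess, and reject when $T_1>\omega_nr_n$.
\begin{enumerate}
\item[(a)] Under $H_0$, the rejection probability is at most $\alpha+o(1)$, whatever the competitors are.
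\item[(b)] Suppose $P(\|\hat\pi_1-\pi\|\ge u_n)\to1$ for some $u_n\ge2\omega_nr_n$, and some competitor has error $o_p(u_n)$. Then the rejection probability is at least $1-\alpha-o(1)$.
\end{enumerate}
\end{corollary}

A diverging factor $\omega_n$ is needed because $H_0$ specifies no constant. The competitor in (b) takes the place of the residual learner in the BAGofT. The condition of accurate bias estimation in the supplement of \citet{ZDY} provides such a competitor.

\begin{corollary}[Selection without data splitting]\label{k3}
Let $\hat m$ minimize $T_m$. If some candidate has accuracy $(r,(\alpha/M)^{C_1})$, then with probability at least $1-\alpha$,
\[
\|\hat\pi_{\hat m}-\pi\|^2\le C\Big\{r^2+\frac{\log(M/\alpha)}n\Big\},
\]
where $C$ depends only on $c$.
\end{corollary}

The remainder is the one familiar from combining procedures after data splitting \citep{Yang}. Here $r$ is the accuracy on all $n$ observations, and the rule does not know it.

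\subsection{Theory for sharp comparisons}

In the random design the constant factor can be removed when $r$ is given. This uses a different construction, described in Appendix~\ref{a4}. Write $\ell_m=\|\hat\pi_m-\pi\|^2$ and $\Delta=\Delta_{12}$.

\begin{theorem}[Estimating a difference of realized risks]\label{t4}
Consider the random design. For each $\eta\in(0,1)$ there are $\epsilon_0>0$ and $C$, depending only on $(\eta,c)$, with the following property. For $C/n\le r^2\le1$ there is a statistic $\hat H$, computed from $D$, $r$ and $O(\log n\log\log n)$ refits, such that
\[
P\big(|\hat H-(\ell_1-\ell_2)|\le\eta r\Delta\big)\ge1-\eta
\]
whenever at least one of $A_1,A_2$ has accuracy $(r,\epsilon_0)$. We need not know which one.
\end{theorem}

Since $\Delta\le\sqrt{\ell_1}+\sqrt{\ell_2}$, choosing by the sign of $\hat H$ gives, on this event, an error of at most $\min_m\|\hat\pi_m-\pi\|+\eta r$.

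For testing, reject when $\hat H>r^2+\eta r\Delta$. If $A_1$ has accuracy $(r,\epsilon_0)$, the size is at most $\eta+\epsilon_0$. If $A_2$ has that accuracy, then outside an event of probability $\eta$ the test rejects whenever $(1-4\eta)\ell_1>r^2+\ell_2$, because then $r\Delta\le2\ell_1$. Up to $\eta$, this is the threshold obtained by comparing the two fits on an infinite validation sample.

\section{Limits of Full-Sample Assessment}\label{s4}

The following bounds apply to every estimator, including one that knows how the procedures work.

\begin{proposition}[Necessity of the two losses]\label{p1}
Consider a fixed design with distinct points.
\begin{enumerate}
\item[(a)] Let $a=1/2-c$. There are two procedures such that $A_1$ is exact at $\pi\equiv1/2$, and $A_2$ has squared error $4c(1-c)a^2+o_p(1)$ uniformly over $\pi\in\{c,1-c\}^n$. Any estimator that is consistent at $\pi\equiv1/2$ has squared error $a^2+o_p(1)$ along some sequence $\pi\in\{c,1-c\}^n$.
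\item[(b)] Let $\lambda=27^{-k}$ for an integer $k\ge1$. For infinitely many $n$ there are two procedures and a set $\Pi\subset\{1/4,3/4\}^n$ such that, at each $\pi\in\Pi$, one of them has accuracy $(0,2\lambda^{4/3})$. Yet every estimator has squared error at least $c_0\log n/n$ with probability at least $\lambda/4$ at some $\pi\in\Pi$. Here $c_0>0$ is absolute.
\end{enumerate}
\end{proposition}

By (a), the constant in Corollary~\ref{k3} is at least $1/\{4c(1-c)\}$. So Condition~\ref{c1} cannot be dropped, and Theorem~\ref{t4} has no fixed-design analogue. The same example shows that power needs some benchmark, such as a grouping or a competitor \citep[compare][]{Barber}. By (b), the exponent $C_1$ in the accuracy requirement cannot be taken below $4/3$ when $c\le1/4$.

\section{Conclusion and Discussion}\label{s5}

With noisy labels and available covariate laws, an arbitrary procedure can be assessed on the data that trained it, at every rate down to the parametric one. An accurate procedure can simulate enough observations to pay for its own validation, and an inaccurate one cannot exploit the simulation.

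Theorems~\ref{t1}--\ref{t3} also hold for several classes whose probabilities are at least $c$. Code the labels as unit vectors, use $|v|^2=\frac12\sum_yv_y^2$, clip by Euclidean projection, and take $\Lambda=2/c$. The only facts about the labels used in those proofs are \eqref{e} and \eqref{chi} below, and both remain true.

The results are theoretical. Our constants, including the one in the number of refits, are far too large for direct use, and we report no experiments. Practical calibration and the best exponent of $\delta$ remain open. The random-design results also depend on unlabeled covariates.

\appendix
\section{Proofs of the main theorems}

\subsection{Preliminaries}

For a function $f$ with values in $[0,1]$, put $e_i(f)=\{Y_i-f(X_i)\}^2-\{Y_i-\pi(X_i)\}^2$. Then
\begin{equation}\label{e}
|e_i(f)|\le\min\{1,2|f(X_i)-\pi(X_i)|\},\qquad Ee_i(f)=\int(f-\pi)^2d\mu_i ,
\end{equation}
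where the identity is for nonrandom $f$. Let $P_{i,f}$ be the law of a pair with covariate law $\mu_i$ and conditional mean $f$. If $c\le g\le1-c$, then
\begin{equation}\label{chi}
\chi^2(P_{i,f}\,\|\,P_{i,g})\le\Lambda\int(f-g)^2d\mu_i .
\end{equation}
The quantity $1+\chi^2$ multiplies over independent coordinates. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{cs}
P(E)^2\le\{1+\chi^2(P\|Q)\}\,Q(E).
\end{equation}

\begin{lemma}[Deviations that are summable over scales]\label{l1}
Fix $j$ and $v\ge0$, and put $x=v/t_j$. Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with $|\zeta_i|\le2$ and $\sum_i\Var\,\zeta_i\le4nq_jv$. Let $Z=(nq_j)^{-1}\sum_i\zeta_i$.
\begin{enumerate}
\item[(a)] $P\{|Z|\ge\theta(t_j+v)\}\le\psi(x)$, where $\psi(x)=(\delta/24)\sqrt{2x}\,e^{-x}$. Moreover, $\sum_j\psi(v/t_j)\le\delta/4$ for every $v$.
\item[(b)] There is $x_0\in(0,1]$, depending only on $c$, such that $P(Z\ge\theta t_j/2)\le\sqrt x\,e^{-(6\Lambda+1)\kappa}$ whenever $x\le x_0$.
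\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} We have $Z=(t_j/\kappa)\sum_i\zeta_i$ and $\sum_i\Var\,\zeta_i\le4\kappa x$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ gives, for $\lambda>0$,
\[
E\exp\Big(\pm\lambda\sum_i\zeta_i\Big)\le\exp(2\lambda^2e^{2\lambda}\kappa x).
\]

For (a), take $\lambda=\theta/8$, so that $2\lambda^2e^{2\lambda}\le\lambda\theta/2$. The probability is then at most $2\exp\{-\theta^2\kappa(1+x)/16\}$. By Chebyshev's inequality it is also at most $4x/(\theta^2\kappa)\le x$. The geometric mean of the two bounds is at most $\psi(x)$, because $\theta^2\kappa/32=\log(24/\delta)\ge1$. Along a geometric sequence of ratio two, the values of $\sqrt x e^{-x}$ sum to at most $3.42$ over $x\le1$ and to at most $0.6$ over $x>1$. Since $4.02\sqrt2<6$, the second claim follows.

For (b), take $\lambda=8(6\Lambda+1)/\theta$ and $x_0=\theta/(8\lambda e^{2\lambda})$. The probability is at most $e^{-\kappa\lambda\theta/4}=e^{-2(6\Lambda+1)\kappa}$. It is also at most $16x/(\theta^2\kappa)\le x$. Take the geometric mean again. \hfill$\square$

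\subsection{Proof of Theorem~\ref{t1} (Bounds for refilled validation)}

Let $\mathcal F=\sigma(D,\xi_1,\dots,\xi_n)$. Given $\mathcal F$, let $P_j^*$ be the law of one refill at scale $j$. Let $Q_j$ be the law of an \textit{ideal} refill, which uses $\pi$ in place of the clipped $\hat\pi$. For either kind of refill, put
\[
\ell^*=\|\hat\pi^*-\pi\|^2,\qquad Z_j=\frac1{nq_j}\sum_{i\in S_j}e_i(\hat\pi^*)-\ell^* .
\]
By \eqref{V},
\begin{equation}\label{dec}
V-N_j=Z_j+\ell^*+\|\hat\pi^*-\hat\pi\|^2 .
\end{equation}

\textit{Step 1: comparing the two refills.} Let $u_i=\int(\hat\pi-\pi)^2d\mu_i\le1$. Apply Lemma~\ref{l1}(a), conditionally on $D$, to $\zeta_i=(I\{i\in S_j\}-q_j)u_i$ with $v=\ell$. This gives an event $E_0\in\mathcal F$ of probability at least $1-\delta/4$ on which
\[
(t_j/\kappa)\sum_{i\in S_j}u_i\le\ell+\theta(t_j+\ell)\quad\text{for all }j.
\]
On $E_0$, therefore, $\sum_{i\in S_j}u_i\le2\kappa$ whenever $t_j\ge\ell$. Clipping moves $\hat\pi$ closer to $\pi$. So for these $j$, \eqref{chi} and \eqref{cs} show that every event $E$ concerning the refill satisfies
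\begin{equation}\label{two}
P_j^*(E)^2\le\Gamma Q_j(E),\qquad Q_j(E)^2\le\Gamma P_j^*(E).
\end{equation}

\textit{Step 2: the ideal experiment.} Given $S_j$ and the removed observations $(X_i,Y_i)_{i\in S_j}$, the ideally refilled sample has the law of $D$. It is therefore independent of $S_j$ and those observations. Conditionally on the refilled sample, \eqref{e} shows that Lemma~\ref{l1} applies to $Z_j$, with $v=\ell^*$ and
\[
\zeta_i=I\{i\in S_j\}e_i(\hat\pi^*)-q_j\int(\hat\pi^*-\pi)^2d\mu_i .
\]
At every scale, $\ell^*$ has the same unconditional law as $\ell$. Hence
\begin{equation}\label{sum}
\sum_jE\,Q_j\{|Z_j|\ge\theta(t_j+\ell^*)\}\le E\sum_j\psi(\ell/t_j)\le\delta/4 .
\end{equation}

\textit{Step 3: part (a).} The triangle and Cauchy--Schwarz inequalities give $\ell^*/2+\|\hat\pi^*-\hat\pi\|^2\ge\ell/3$. By \eqref{dec}, the inequality $|Z_j|<\theta(t_j+\ell^*)$ thus implies the event
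\[
L_j=\{V\ge N_j+\ell/3-\theta t_j\}.
\]
By \eqref{sum} and Markov's inequality, with probability at least $1-\delta/2$ we have $Q_j(L_j)\ge1/2$ for all $j$. If $E_0$ also holds and $t_j\ge\ell$, then \eqref{two} gives $P_j^*(L_j)\ge1/(4\Gamma)=4\tau$.

By Chernoff's bound, fewer than $2\tau B$ of the refills fall in $L_j$ with conditional probability at most $e^{-\tau B/2}\le\delta/\{4(J+1)\}$. Otherwise $U_j$ obeys the claimed bound. The failure probabilities add up to $\delta/4+\delta/2+\delta/4$.

\textit{Step 4: part (b).} Let $\epsilon=P(\ell>r^2)$ and $\beta=\tau^2/(2\Gamma)=e^{-6\Lambda\kappa}/512$. Choose $C_1\ge\max(1/x_0,10/\theta)$ so large that $\delta^{C_1}\le\delta\beta/8$ for all $\delta\le1/2$. This is possible because $\kappa=O\{\log(1/\delta)\}$.

The sets $S_j$ decrease, so the $\sigma$-fields $\mathcal G_j=\sigma\{\xi_1,\dots,\xi_n,(X_i,Y_i)_{i\notin S_j}\}$ increase. Also $Q_j(\ell^*>r^2)=P(\ell>r^2\mid\mathcal G_j)$, which is a martingale in $j$. Doob's inequality gives
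\[
P\Big\{\ell>r^2\ \text{ or }\ \max_jQ_j(\ell^*>r^2)>\beta\Big\}\le\epsilon+\epsilon/\beta\le\delta/4 .
\]
Now restrict attention to the $j$ with $t_j\ge C_1r^2$. By Step 2 and Lemma~\ref{l1}(b),
\[
\sum_jE\,Q_j(\ell^*\le r^2,\ Z_j\ge\theta t_j/2)\le4e^{-(6\Lambda+1)\kappa}=2048e^{-\kappa}\beta\le\delta\beta/4 .
\]
So all these conditional probabilities are at most $\beta$, except on an event of probability $\delta/4$.

Suppose that neither exceptional event occurs and that $E_0$ holds. When $\ell^*\le r^2$ and $Z_j<\theta t_j/2$, identity \eqref{dec} gives $V-N_j\le\theta t_j/2+5r^2\le\theta t_j$. Thus $Q_j(V>N_j+\theta t_j)\le2\beta$. Since $t_j\ge\ell$, \eqref{two} gives
\[
P_j^*(V>N_j+\theta t_j)\le\sqrt{2\beta\Gamma}=\tau .
\]
By Chernoff's bound, at least $2\tau B$ refills exceed $N_j+\theta t_j$ with conditional probability at most $e^{-\tau B/3}\le\delta/\{4(J+1)\}$. Otherwise $U_j\le N_j+\theta t_j$. The four failure probabilities add up to $\delta$. \hfill$\square$

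\subsection{Proofs of Theorems~\ref{t2} and \ref{t3} and their corollaries}

\textit{Proof of Theorem~\ref{t2}.} We have $\tilde U_j-N_0=U_j-N_j+Z_j'$, where
\[
Z_j'=(nq_j)^{-1}\sum_i(q_j-I\{i\in S_j\})e_i(\hat\pi).
\]
In the fixed design, \eqref{e} gives $\sum_ie_i(\hat\pi)^2\le4n\ell$. Apply Lemma~\ref{l1}(a) conditionally on $D$. With probability at least $1-\delta/4$, we obtain $|Z_j'|\le2\theta t_j$ for all $j$ with $t_j\ge\ell$. Assume this event.

For the lower bound, assume the event in Theorem~\ref{t1}(a). Given $k$, let $j$ be the least index with $j\ge k$ and $t_j\ge\ell$. Then $t_j\le t_k+2\ell$, so
\[
\tilde U_j-3\theta t_j+6\theta t_k\ge N_0+\ell/3-6\theta(t_j-t_k)\ge N_0+\ell/5 .
\]
Also $2\ge N_0+\ell/5$. This proves the first claim.

For the upper bound, assume the event in Theorem~\ref{t1}(b). If $C_1r^2>t_J$, then $\Crit\le2\le\rho^2$. Otherwise let $k$ be the least index with $t_k\ge C_1r^2$, so that $t_k\le2\rho^2$. For all $j\ge k$ we have $\tilde U_j\le N_0+3\theta t_j$. Hence $\Crit\le N_0+6\theta t_k\le N_0+\rho^2$. \hfill$\square$

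\medskip\noindent\textit{Proof of Corollary~\ref{k1}.} Write $F(y)=y^{\top}Wy/n$. The matrix $W$ is positive semidefinite, with unit diagonal and operator norm at most two. Also $\sum_{i\ne k}W_{ik}^2=\sum_gn_g/(n_g-1)\le2K_n$. With $R=Y-\pi$,
\[
n\{F(Y)-N_0-F(\pi)\}=2\pi^{\top}WR+\sum_{i\ne k}W_{ik}R_iR_k .
\]
The two terms are centered and uncorrelated. Their total variance is at most $2nF(\pi)+K_n/4$. By Chebyshev's inequality, with probability at least $1-\delta$,
\[
|F(Y)-N_0-F(\pi)|\le\sqrt{\frac{2F(\pi)}{n\delta}}+\frac{\sqrt{K_n}}{2n\sqrt\delta}\le F(\pi)+w .
\]
Then $N_0-w\le F(Y)\le N_0+2F(\pi)+w$, and both claims follow from Theorem~\ref{t2}. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem~\ref{t3}.} With probability at least $1-M\delta$, the event in Theorem~\ref{t1}(b) holds for $m^*$ and the event in Theorem~\ref{t1}(a) holds for all other $m$.

Consider an $m$ with $\Delta=\Delta_{mm^*}>\rho$, and let $j=j(m,m^*)$. Since $2\Delta^2>t_0$, we have $2\Delta^2\le t_j<4\Delta^2$. In particular $t_j\ge C_1r^2$. Since $\Delta>3r$, the triangle inequality gives $4\Delta^2/9\le\ell_m\le16\Delta^2/9\le t_j$. Therefore
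\[
U_j^{(m)}-U_j^{(m^*)}\ge\ell_m/3-2\theta t_j\ge(4/27-8\theta)\Delta^2>0 .
\]
So this $m$ does not enter the maximum defining $T_{m^*}$, while $T_m\ge\Delta$. It follows that $T_{m^*}\le\rho$ and that $\Delta_{mm^*}\le\max(\rho,T_m)$ for every $m$. Finally, use $\|\hat\pi_{m^*}-\pi\|\le r$. \hfill$\square$

\medskip\noindent\textit{Proofs of Corollaries~\ref{k2} and \ref{k3}.} Under $H_0$ there is a constant $C$ such that $A_1$ has accuracy $(Cr_n,\delta^{C_1})$ for large $n$. Since $\rho(Cr_n)=O(r_n)$, Theorem~\ref{t3} gives part (a) of Corollary~\ref{k2}.

In part (b), the competitor has accuracy $(r',\delta^{C_1})$ with $r'=o(u_n)$, and so $\rho(r')=o(u_n)$. For large $n$, the inequality $u_n\le r'+\max\{\rho(r'),T_1\}$ forces $T_1>u_n/2\ge\omega_nr_n$.

For Corollary~\ref{k3}, we have $T_{\hat m}\le T_{m^*}\le\rho$. Thus $\|\hat\pi_{\hat m}-\pi\|\le r+\rho$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t4} (Estimating a difference of realized risks)}\label{a4}

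In this subsection write $P_f$ for $P_{i,f}$. The next lemma is a sample amplification result in the sense of \citet{AGHSV}, and its shuffling step is theirs. Shuffling needs an estimator that is independent of the shuffled observations. We extract one from a full-sample fit by running a Markov chain until it forgets them.

\begin{lemma}[Amplification from a full-sample fit]\label{l2}
For $\nu\ge1$ and $\sigma\in(0,1)$ there are $\epsilon_1>0$ and $C$, depending only on $(\nu,\sigma,c)$, with the following property. Let $C/n\le r^2\le1$ and $d=\lceil\nu/r^2\rceil$. There is a randomized map, using at most $C$ calls to $A$, that turns $D$ into $n+d$ observations. If $A$ has accuracy $(r,\epsilon_1)$, their law is within $\sigma$ of $P_\pi^{n+d}$ in total variation.
\end{lemma}

\noindent\textit{Proof.} Let $b=\lceil2\Lambda r^2d^2/\sigma^2\rceil$. Then $br^2\le\nu'$, where $\nu'=2\Lambda(\nu+1)^2/\sigma^2+1$. So $b\le n$ if $C\ge\nu'$. Write $D=(z_0,D_0)$, where $z_0$ holds the first $b$ observations. Let $g(z)$ be $A(z,D_0)$ clipped to $[c,1-c]$.

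The map runs the chain $z_{t+1}\sim P_{g(z_t)}^b$ for $T$ steps, with $T$ chosen below. It then draws $d$ observations from $P_{g(z_T)}$, shuffles them uniformly with the real block $z_0$, and appends $D_0$.

For the analysis, start a second chain $z_t'$ from an independent block $z_0'\sim P_\pi^b$, with the same $D_0$. Couple the two chains maximally at each step, and keep them together once they meet. The pair $(D_0,z_T')$ is independent of $z_0$.

Call $z$ good if $\|g(z)-\pi\|\le r$. Let $p(D_0)$ be the $P_\pi^b$-probability of a block that is not good, so $Ep(D_0)\le\epsilon_1$. By \eqref{chi} and \eqref{cs}, a chain leaves the good set in one step with probability at most $\{e^{\Lambda\nu'}p(D_0)\}^{1/2}$. For two good states, the transition laws have Kullback--Leibler divergence at most $4\Lambda\nu'$. Since $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{Tsybakov}, the chains then meet with probability at least $e^{-4\Lambda\nu'}/2$. Consequently,
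\[
P(z_T\ne z_T'\text{ or }z_T'\text{ is not good})\le(1-e^{-4\Lambda\nu'}/2)^T+2\epsilon_1+2T(e^{\Lambda\nu'}\epsilon_1)^{1/2}.
\]
Choose $T$, and then $\epsilon_1$, so that this is at most $\sigma/4$. At a cost of $\sigma/2$ in total variation, we may use $g=g(z_T')$ in the map and assume that $z_T'$ is good.

Condition on $(D_0,z_T')$, and let $\chi=\chi^2(P_g\|P_\pi)\le\Lambda r^2$. The density of the shuffled block with respect to $P_\pi^{b+d}$ has second moment $E(1+\chi)^{|I\cap I'|}$. Here $I,I'$ are independent uniform subsets of size $d$ of $\{1,\dots,b+d\}$. Convex moments of a hypergeometric variable are bounded by those of the matching binomial \citep[Theorem 4]{Hoeffding}. So the second moment is at most $\exp(\chi d^2/b)\le e^{\sigma^2/2}$. The Kullback--Leibler divergence is thus at most $\sigma^2/2$, and Pinsker's inequality bounds the total variation by $\sigma/2$. \hfill$\square$

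\medskip
Amplification validates a replica of the fit. To reach the original fit, we use a squared-error potential argument of the kind found in boosting and multicalibration \citep{HKRR}.

\begin{lemma}[Estimation in a data-dependent direction]\label{l3}
For $\eta\in(0,1)$ there are $\epsilon_2>0$ and $C$, depending only on $(\eta,c)$, with the following property. Let $C/n\le r^2\le1$, let $A$ have accuracy $(r,\epsilon_2)$, and let $D\mapsto h_D$ be any measurable map with $\|h_D\|=1$. Then $\langle\pi,h_D\rangle$ can be estimated to within $\eta r$, with probability at least $1-\eta$, by at most $C$ calls to $A$ and $h$.
\end{lemma}

\noindent\textit{Proof.} Define random functions $f_k(D)$ recursively, starting from $f_0(D)=A(D)$. To compute $f_{k+1}(D)$, amplify $D$ by Lemma~\ref{l2}. Let $D'$ be the first $n$ of the resulting observations. Put $h'=h_{D'}$, and compute $f=f_k(D')$ with fresh randomness. Let $\hat s$ be the mean of $h'(X)Y$ over the other $d$ observations, and set
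\[
f^+=f+(\hat s-\langle f,h'\rangle)h' .
\]
Finally, let $f_{k+1}(D)$ be the projection of $f^+$ onto the ball of radius $r$ around $A(D)$.

Let $G(D)$ be the event that $\pi$ lies in this ball, and put
\[
\phi_k=E\min\{\|f_k(D)-\pi\|^2,4r^2\},\qquad v_k=E\big[\langle f_k(D)-\pi,h_D\rangle^2I_{G(D)}\big].
\]
On $G(D)$, projection does not increase the distance to $\pi$. Replacing the amplified sample by a true one therefore gives
\[
\phi_{k+1}\le4r^2(\epsilon_2+\sigma)+E'\min\{\|f^+-\pi\|^2,4r^2\},
\]
where $E'$ refers to $P_\pi^{n+d}$. By orthogonality,
\[
\|f^+-\pi\|^2=\|f-\pi\|^2-\langle f-\pi,h'\rangle^2+(\hat s-\langle\pi,h'\rangle)^2 .
\]
Under $E'$ the last term has mean at most $1/d\le r^2/\nu$. On $G(D')$ we have $\|f-\pi\|\le2r$. It follows that
\[
\phi_{k+1}\le\phi_k-v_k+r^2(1/\nu+4\sigma+8\epsilon_2).
\]
Summing over $k<L$ gives
\[
L^{-1}\sum_{k<L}v_k\le r^2(4/L+1/\nu+4\sigma+8\epsilon_2).
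\]

Take $L^{-1}\sum_{k<L}\langle f_k(D),h_D\rangle$ as the estimate. By Jensen's and Markov's inequalities, its error exceeds $\eta r$ with probability at most
\[
\epsilon_2+\eta^{-2}(4/L+1/\nu+4\sigma+8\epsilon_2).
\]
Choose $L$, $\nu$ and $\sigma$, and then $\epsilon_2\le\epsilon_1$, to make this at most $\eta$. \hfill$\square$

\medskip
We now prove the theorem. Let $A$ be the selection rule of Corollary~\ref{k3} applied to $A_1,A_2$. If $nr^2\ge\log(2/\alpha)$, then $A$ has accuracy $(r',\alpha)$ with $r'=\min(C_2r,1)$. Here $C_2\ge1$ depends only on $c$, and in particular not on $\alpha$.

Put $\eta'=\eta/(2C_2)$. Let $\epsilon_2\le\eta/2$ be given by Lemma~\ref{l3} for $\eta'$, and take $\alpha=\epsilon_2^2$. Fix the seed of $A$ at random. With probability at least $1-\eta/2$, the resulting deterministic procedure has accuracy $(r',\epsilon_2)$.

Apply Lemma~\ref{l3} with radius $r'$ and $h_D=(\hat\pi_1-\hat\pi_2)/\Delta$, taking $h_D\equiv1$ if $\Delta=0$. Define $\hat H$ by substituting the estimate into
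\[
\ell_1-\ell_2=\|\hat\pi_1\|^2-\|\hat\pi_2\|^2-2\Delta\langle\pi,h_D\rangle .
\]
With probability at least $1-\eta$, the error is at most $2\Delta\eta'r'\le\eta r\Delta$. There are boundedly many calls to $A$, and each takes $O(\log n\log\log n)$ refits. \hfill$\square$

\subsection{Proof of Proposition~\ref{p1} (Necessity of the two losses)}

(a) Let $A_1\equiv1/2$, and let $A_2$ return $1/2+2a^2(2Y_i-1)$ at the $i$th point. For $\pi\in\{c,1-c\}^n$, the squared errors of $A_2$ at the design points are independent and bounded, with mean
\[
(\tfrac12+a)(a-2a^2)^2+(\tfrac12-a)(a+2a^2)^2=a^2(1-4a^2)=4c(1-c)a^2 .
\]
Under the uniform mixture over these $\pi$, the vector $Y$ has the same law as under $\pi\equiv1/2$. An estimator consistent at $1/2$ therefore converges to $1/2$ under the mixture, and hence along some sequence of its components. Each component is at distance $a$ from $1/2$.

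(b) Use $L$ blocks of $2m$ points each. Let $\Pi$ consist of the functions that equal $1/4$ or $3/4$ on each block. Divide $\Pi$ into two halves by the parity of the number of blocks with value $3/4$. Let $A_1$ and $A_2$ maximize the likelihood over the two halves.

For each block, take the number of labels that agree with its more likely label, and subtract $m$. These margins are independent copies of $H=\mathrm{Bin}(2m,3/4)-m$. Put $p=P(H=0)$, $L=\lceil\lambda/p\rceil$ and $n=2mL$. Then $Lp\to\lambda$ as $m\to\infty$. Also $\log n=O(m)$, because $p\ge(3/4)^m/(2m+1)$. The central binomial coefficient is the largest, so $P(H=i)\le3^ip$ and $P(H\le i)\le\frac32\,3^ip$ for all integers $i$.

The procedure with the correct parity can err only if some nonempty set of blocks of even size has total margin at most zero. In that case the two smallest margins sum to at most zero. So either one margin is at most $-k-1$, or two margins are at most $k$. The probability of this is at most
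\[
\tfrac12\,3^{-k}Lp+\tfrac12\big(\tfrac32\,3^kLp\big)^2\longrightarrow\tfrac{13}8\lambda^{4/3},
\]
which gives the stated accuracy for large $m$.

Now give $\Pi$ the uniform prior. With probability $1-(1-p)^L\ge\lambda/2$, some block contains exactly $m$ ones. The posterior is then invariant under switching the value on the first such block. This switch moves $\pi$ by a squared distance of $m/(2n)$. Every estimator therefore has squared error at least $m/(8n)$ with posterior probability at least $1/2$. Averaging over the prior completes the proof. \hfill$\square$

\end{document}
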